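# Causal Structure Recovery with Latent Variables without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that find latent variables through tetrad or rank constraints are often said to allow arbitrary noise distributions. Yet these constraints concern covariances, which need not exist. We ask whether "arbitrary" can be taken literally, and show that it can. We construct a *surrogate covariance*, an explicit integral of the log characteristic function. For every linear acyclic model with independent nonconstant noises, it is exactly the covariance matrix of a Gaussian model with the same graph and coefficients. Generically, its submatrices have the ranks given by trek separation, and its constraints can be estimated at the root-$N$ rate under no tail condition. Rank-based causal discovery therefore extends to all noise distributions. As an application, one consistent algorithm covers both cases of Li, Zhang and Liu (2024). It needs no moments, dispenses with one of their graphical assumptions, and need not be told which case holds.

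## 1 Introduction

Latent variables in a linear causal model leave low-rank blocks in the covariance matrix. These blocks have been used to recover measurement models (Silva et al., 2006), latent hierarchies (Huang et al., 2022), and graphs in which latent and observed variables interact freely (Dong et al., 2024). Unlike methods based on independent component analysis (ICA), this approach tolerates Gaussian noises.

Li et al. (2024) recover the whole causal structure from *generalized pure pairs*: two children of a latent variable that may be joined by an edge but have no further neighbors. They treat two cases. The first is described as allowing an entirely arbitrary distribution, and the second requires some noises to be non-Gaussian. Both use covariances throughout, so one Cauchy noise puts a model outside their scope. This matters in finance, one of their motivating applications, where heavy and light tails occur together.

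We therefore ask: **is there a tetrad constraint for distributions with no moments, and does it reveal the same causal structure?** The familiar substitutes do not supply one. Sample correlations and tail statistics can lose the light-tailed noises, while derivatives of the log characteristic function can lose the heavy-tailed ones (Section 6).

The log characteristic function is a sum with one term per noise, and each term varies in only one direction. We find a singular integral that turns each term into a rank-one matrix along that direction. Its weight is the average of the term over a sphere, so it is always positive and can serve as a variance.

We make three contributions.

1. We construct the surrogate covariance and prove a trek separation theorem for it, on every DAG and for all noise laws (Theorems 1–3).
2. We give an estimator with a central limit theorem and a finite-sample bound that tolerates corrupted observations (Theorem 4).
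3. We recover the whole causal structure under assumptions strictly weaker than those of Li et al. (Theorem 5).

## 2 Preliminaries

Let $\mathcal G$ be a DAG on $\mathbf V=\mathbf L\cup\mathbf O$, with latent variables $\mathbf L$ and $p=|\mathbf O|\ge2$ observed variables. Latent variables without an observed descendant are discarded. The model is

$$\mathbf V=B\mathbf V+\epsilon,\qquad \epsilon_v=\sigma_v\xi_v,\quad \sigma_v>0, \tag{1}$$

where $B_{vu}=0$ unless $u\to v$. **The $\xi_v$ are only assumed to be independent and nonconstant.** A statement holds *generically* if, for every choice of their laws, it holds for Lebesgue-almost every $(B,\sigma)$.

Let $a_v\in\mathbb R^p$ be the observed part of column $v$ of $(\mathrm{Id}-B)^{-1}$, so that $\mathbf O=\sum_va_v\epsilon_v$. Generically, every $a_v$ is nonzero. With noise variances $w$, the covariance matrix of $\mathbf V$ would be

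$$\Sigma(B,w)=(\mathrm{Id}-B)^{-1}\operatorname{diag}(w)(\mathrm{Id}-B)^{-\top}.$$

A *trek* from $\mathbf I$ to $\mathbf J$ is a pair of directed paths with a common source, ending in $\mathbf I$ and $\mathbf J$ respectively. Let $\operatorname{sep}(\mathbf I,\mathbf J)$ be the least $|\mathbf C|+|\mathbf C'|$ such that, in every such trek, the first path meets $\mathbf C$ or the second meets $\mathbf C'$.

**Fact 1** (Sullivant et al., 2010). *For $\mathbf I,\mathbf J\subseteq\mathbf V$, we have $\operatorname{rank}\Sigma(B,w)_{\mathbf I,\mathbf J}\le\operatorname{sep}(\mathbf I,\mathbf J)$, with equality for almost every $(B,w)$.*

We call $(B,w)$ *rank-faithful* if equality holds for all $\mathbf I,\mathbf J$. Tetrad constraints and Gaussian conditional independences are rank conditions. A rank-faithful Gaussian model thus satisfies exactly those entailed by the graph.

The remaining notions come from Li et al. (2024) and are needed only in Section 4.

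**Definition 1.** *(Generalized pure pair) An observed child of a latent variable $L$ is pure if $L$ is its only neighbor. Two observed children of $L$ form a generalized pure pair if they have no neighbors besides $L$ and possibly each other. The pair is pseudo-pure if they are adjacent, and pure otherwise. It is isolated if it meets no other generalized pure pair.*

**Assumption 1.** *No edge points from $\mathbf O$ to $\mathbf L$. Every latent variable has a latent neighbor and is the parent of a generalized pure pair. Every parentless observed variable has at least three children.*

**Assumption 2.** *Every latent variable $L$ has a pure child and at least four neighbors. Its neighbors do not consist of just one latent variable $L'$, one pure pair, and one observed child whose neighbors are exactly $L$ and $L'$.*

**Assumption 3.** *Both noises of every isolated pair are non-Gaussian.*

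Their Case I consists of Assumptions 1 and 2. Their Case II consists of Assumptions 1 and 3 together with a further graphical condition, their Assumption 3(b), which we will not need.

**Fact 2** (Li et al., 2024, Theorem 1, Lemmas 1–2, Corollary 1, Proposition 1). *Consider a rank-faithful Gaussian model satisfying Assumption 1. From the ranks of submatrices of its observed covariance matrix:*

1. *their Algorithm 1 finds all generalized pure pairs;*
2. *under Assumption 2, their Algorithm 2 finds which pairs are pseudo-pure, which share a parent, and a pure child of the parent of each pseudo-pure pair.*

## 3 Replacing the Covariance Matrix

This section applies to every model of the form (1). All proofs are in Appendix A.

### 3.1 Constructing the surrogate

Put

$$\varphi(t)=\mathbb E e^{it\cdot\mathbf O},\qquad \Psi(t)=-\log|\varphi(t)|^2,\qquad \psi_v(s)=-\log|\mathbb Ee^{is\epsilon_v}|^2 .$$

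A radius $h>0$ is *admissible* if $\varphi$ has no zero in the ball $|t|\le h$. Every sufficiently small radius is admissible. On such a ball,

$$\Psi(t)=\sum_v\psi_v(a_v\cdot t). \tag{2}$$

Let $\theta$ be uniform on the unit sphere of $\mathbb R^p$. For continuous $g$ and $0<\rho<h$, define

$$S_rg=\mathbb E\big[g(r\theta)\,\theta\theta^\top\big],\qquad
T_{\rho,h}\,g=S_hg-S_\rho g+\int_\rho^h\big(pS_rg-\operatorname{tr}(S_rg)\,\mathrm{Id}\big)\frac{dr}{r}.$$

**Lemma 1.** *Suppose $g(t)=\psi(a\cdot t)$ with $\psi$ continuous and $a\ne0$. Then*

$$T_{\rho,h}\,g=\big(\mathbb Eg(h\theta)-\mathbb Eg(\rho\theta)\big)\frac{aa^\top}{|a|^2}.$$

**Definition 2.** *(Surrogate covariance) For admissible $h$, let*

$$M_h=\frac p{h^2}\lim_{\rho\downarrow0}T_{\rho,h}\Psi.$$

**Theorem 1.** *For all coefficients, all noise laws and every admissible $h$, the limit exists and*

$$M_h=\Sigma(B,w(h))_{\mathbf O,\mathbf O},\qquad w_v(h)=\frac{p\,\mathbb E\,\psi_v(h|a_v|\theta_1)}{h^2|a_v|^2}\in(0,\infty), \tag{3}$$

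*where $w_v(h)=1$ if $a_v=0$.*

We call the Gaussian model with parameters $(B,w(h))$ the *Gaussian twin*. Formula (3) gives each Gaussian noise its own variance, so $M_h$ is the usual covariance matrix when the data are Gaussian.

### 3.2 Reading the graph from the surrogate

By Theorem 1, $M_h$ satisfies every equality and inequality that the graph imposes on covariance matrices. Causal discovery also requires that no extra rank constraint appear.

This does not follow from Fact 1, because the weights in (3) depend on $B$ through functions we do not control. For example, suppose two independent latent variables are the only parents of $O_1$ and $O_2$, with coefficients $(b_1,b_2)$ and $(c_1,c_2)$. The positive weights $1/|b_1b_2|$ and $1/|c_1c_2|$ would make $O_1$ and $O_2$ uncorrelated on an open set of coefficients. The next lemma excludes this for Euclidean normalization.

**Lemma 2.** *Fix any constants $c_v>0$ and put $w_v=c_v/|a_v(B)|^2$. Then $(B,w)$ is rank-faithful for almost every $B$.*

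Call a radius *dyadic* if it is an integer power of two.

**Theorem 2.** *(Trek separation without moments) Generically, the Gaussian twin is rank-faithful for every admissible dyadic $h$. In particular,*

$$\operatorname{rank}(M_h)_{\mathbf I,\mathbf J}=\operatorname{sep}(\mathbf I,\mathbf J)\qquad\text{for all }\mathbf I,\mathbf J\subseteq\mathbf O.$$

Averaging over radii gives a corresponding statement for identification arguments that use more than ranks.

**Theorem 3.** *Let $\mathcal N$ be any null set of pairs $(B,w)$. Generically, for every admissible dyadic $h$ and all sufficiently small dyadic $\rho$,*

$$\int_\rho^h rM_r\,dr=\Sigma(B,\bar w)_{\mathbf O,\mathbf O}\quad\text{with }\bar w>0\text{ and }(B,\bar w)\notin\mathcal N.$$

Suppose a rule computes some feature of $(\mathcal G,B)$ from the covariance matrix for almost every Gaussian parameter. Taking $\mathcal N$ to be its exceptional set shows that this feature is generically identifiable under arbitrary noise. One example is the half-trek criterion of Barber et al. (2022).

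### 3.3 Estimating the surrogate

Let $\mathbf O^{(1)},\dots,\mathbf O^{(N)}$ be independent observations, with $N\ge2$.

> **Algorithm 1: Estimating the surrogate covariance.**
>
> 1. Take the largest dyadic $h\le1$ with $N^{-1}\sum_j\min\{2,\,h^2|\mathbf O^{(j)}|^2/2\}\le1/4$.
> 2. Put $\hat\varphi(t)=N^{-1}\sum_je^{it\cdot\mathbf O^{(j)}}$ and $\hat\Psi=-\log\max\{|\hat\varphi|^2,1/8\}$.
> 3. Return $\hat M=ph^{-2}\,T_{h/N,h}\hat\Psi$.

The integrand is bounded. For fixed $p$ and $h$, Monte Carlo integration with $N^2$ nodes adds an error of only $O_P(\log N/N)$.

**Theorem 4.** *Run steps 2 and 3 with a fixed $h$ such that $|\varphi|\ge1/2$ on $|t|\le h$. Put $M^{(N)}=ph^{-2}T_{h/N,h}\Psi$.*

1. *We have $M^{(N)}=\Sigma(B,w^{(N)})_{\mathbf O,\mathbf O}$ for some $w^{(N)}\to w(h)$.*
2. *$\sqrt N(\hat M-M^{(N)})$ converges in distribution to a centered Gaussian matrix.*
3. *Even if a fraction $\eta$ of the observations is replaced adversarially, with probability at least $1-\gamma$ the operator norm of the error satisfies*

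$$\|\hat M-M^{(N)}\|\le\frac{6p\,(2+p\log N)}{h^2}\left(\frac{1+\sqrt{2\log(1/\gamma)}}{\sqrt N}+2\eta\right).$$

Very heavy tails may make $w^{(N)}$ converge slowly. This does not bias the constraints, because $M^{(N)}$ satisfies the model's equalities exactly for every $N$. An entailed tetrad, evaluated at $\hat M$ and multiplied by $\sqrt N$, is therefore asymptotically normal with mean zero.

The *estimated rank* of a matrix is the number of its singular values above $N^{-1/4}$.

**Corollary 1.** *Generically, with probability tending to one, every submatrix $\hat M_{\mathbf I,\mathbf J}$ of the output of Algorithm 1 has estimated rank $\operatorname{sep}(\mathbf I,\mathbf J)$.*

Consequently, any procedure that reads only ranks of covariance submatrices keeps its large-sample guarantee under arbitrary noise when it is run on these estimated ranks.

### 3.4 Discussion

Two features of the construction are unavoidable. First, the weights must depend on the coefficients. Suppose a functional of the observed law equaled $\sum_v\omega(\epsilon_v)a_va_v^\top$, with $\omega$ depending only on the noise law. For independent standard Cauchy variables, $\epsilon+\epsilon'$ has the law of $2\epsilon$. This forces $2\omega=4\omega$, so the Cauchy weight would be zero.

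Second, the integral must be singular. Finite differences and smoothed derivatives of $\Psi$ are integrals against finite measures, and none of them guarantees positive weights.

**Proposition 1.** *No finite matrix-valued measure $\mu$ on the ball $|t|\le h$ makes $\int\Psi\,d\mu$ a positive multiple of $aa^\top$ for every model $\mathbf O=a\epsilon$ with $a\ne0$, $\epsilon$ nonconstant and $h$ admissible.*

## 4 Recovering the Whole Causal Structure

Section 4.1 resolves generalized pure pairs without moments. Section 4.2 combines this with the surrogate covariance.

### 4.1 Resolving generalized pure pairs

Let $\{O_1,O_2\}$ be a generalized pure pair with parent $L$. Let $\lambda_1,\lambda_2$ be the total effects of $L$ on its members, and put $\lambda=\lambda_2/\lambda_1$. By Theorem 1,

$$\lambda=(M_h)_{O_2,Z}/(M_h)_{O_1,Z}$$

for any observed $Z$ outside the pair that makes the denominator nonzero. Restrict $\Psi$ to the open disc $D$ of radius $h$ in the $(t_1,t_2)$-plane. Define the distributional derivatives

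$$g_{ij}=\partial_i\partial_j(\partial_2-\lambda\partial_1)\Psi,\qquad i,j\in\{1,2\}.$$

They belong to the Hilbert space $H^{-3}(D)$, the dual of the Sobolev space $H_0^3(D)$.

**Lemma 3.** *Suppose the direct and total effects of $L$ on $O_1,O_2$ are nonzero. Then*

$$g_{12}=B_{O_2O_1}\,g_{11}+B_{O_1O_2}\,g_{22}.$$

*Moreover, $g_{11}$ and $g_{22}$ are linearly independent if and only if both noises of the pair are non-Gaussian.*

One regression thus detects the edge inside the pair, orients it and finds its coefficient. The rank of its Gram matrix tests Assumption 3. This gives a consistent way of choosing between the two cases, for which Li et al. (2024, Section 3.4) offer a rule that they describe as imperfect.

### 4.2 A single algorithm for both cases

In Algorithm 2, all ranks are estimated ranks, and $Z$ is always chosen to maximize the absolute value of the denominator.

> **Algorithm 2: Recovering the causal structure.**
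>
> 1. Compute $\hat M$ and find the generalized pure pairs by Fact 2(1).
> 2. Estimate the $g_{ij}$ of each isolated pair from $\hat M$ and $\hat\Psi$. If every Gram matrix of $(\hat g_{11},\hat g_{22})$ has rank two, perform step 3. Otherwise perform step 4.
> 3. For each isolated pair, regress $\hat g_{12}$ on $\hat g_{11},\hat g_{22}$, and record an edge for each coefficient exceeding $N^{-1/4}$ in absolute value. For an edge $O_i\to O_j$ with coefficient $\hat d$, replace $O_j$ by $O_j-\hat dO_i$ and transform $\hat M$ accordingly. Give pairs $\{X,X'\}$ and $\{Y,Y'\}$ the same latent parent if they overlap or if $\hat M_{\{X,Y\},\{X',Y'\}}$ has rank one. For each latent $L$, call one of its pairs $(X_L,X'_L)$.
> 4. Classify and group the pairs by Fact 2(2). For each latent $L$, let $(X_L,X'_L)$ be a pure pair if one exists. Otherwise take a member of a pseudo-pure pair and the pure child supplied by Fact 2(2).
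> 5. Set aside all members of pairs and all $X'_L$. Call the remaining variables, including the latent ones, the *core*. Put $X_v=v$ for observed core variables. Define $\hat C_{uv}=\hat M_{X_u,X_v}$, except that $\hat C_{LL}=\hat M_{X_L,X'_L}\hat M_{X_L,Z}/\hat M_{X'_L,Z}$, with $Z$ among the $X_{L'}$ for latent $L'\ne L$.
> 6. Run the PC algorithm on the core, declaring $u$ and $v$ independent given $\mathbf S$ when $\hat C_{\{u\}\cup\mathbf S,\{v\}\cup\mathbf S}$ has rank $|\mathbf S|$. Restore the variables set aside, with their edges. Orient all latent–observed edges toward the observed variable.

**Theorem 5.** *Suppose Assumption 1 holds, together with Assumption 2 or Assumption 3. Generically, with probability tending to one, the output of Algorithm 2 has the same skeleton and v-structures as $\mathcal G$, up to renaming latent variables. Under Assumption 3, the edges inside pseudo-pure pairs are also oriented correctly.*

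## 5 Relation to Existing Work

Rank-based discovery (Silva et al., 2006; Huang et al., 2022; Dong et al., 2024; Li et al., 2024) rests on Fact 1 or its tetrad case, and requires finite variances. The outline of Algorithm 2, including purification by subtraction, is due to Li et al. Later work weakens the graphical assumptions when all noises are non-Gaussian (Li et al., 2025), up to a full characterization of equivalence (Dai et al., 2026).

The classical uniqueness theorems for linear mixtures (Kagan et al., 1973) need no moments. They identify the directions of the non-Gaussian noises at the population level. Our construction requires neither finding those directions nor deciding which noises are Gaussian. Lemma 3 uses the elimination of terms familiar from that theory, and plays the role that cumulant ratios play in Cai et al. (2023).

The closest constructions come from ICA and robust statistics. Yeredor (2000) and Goyal et al. (2014) differentiate the log characteristic function. This requires smoothness and gives weights that need not be positive. Symmetrized scatter matrices (Oja et al., 2006) and centroid bodies (Anderson et al., 2015, who assume a moment of order above one) give positive weights for *square* mixing matrices. With latent variables there are more noises than observed variables, so those results do not apply.

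Nordhausen and Tyler (2015) point out that factor analysis and structural equation modeling call for a scatter matrix that is additive over independent summands. Virta (2018, revised version) proves that only the covariance is additive, affine equivariant and Wasserstein-continuous at Gaussian laws. Our $M_h$ is additive at admissible radii, and escapes this theorem by being only orthogonally equivariant. Extreme-value methods (Cooley and Thibaud, 2019; Gnecco et al., 2021; Routh and Bai, 2026) handle infinite variances, but rely on regularly varying tails.

Two tools are borrowed. The kernel in $T_{\rho,h}$ is that of the second-order Riesz transforms (Stein, 1970). The sign argument for Lemma 2 is in the spirit of the cancellation-free expansions of Draisma et al. (2013).

## 6 A Worked Example

We report no experiments, but one case can be computed exactly. Let $L$ be standard Gaussian, let $\epsilon_1,\epsilon_2,\epsilon_3$ be standard Cauchy, and set

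$$O_1=L+\epsilon_1,\qquad O_2=L+dO_1+\epsilon_2,\qquad O_3=L+\epsilon_3.$$

With $\ell=(1,1+d,1)^\top$ and $a=(1,d,0)^\top$,

$$\Psi(t)=(\ell\cdot t)^2+2|a\cdot t|+2|t_2|+2|t_3|.$$

The Hessian of $\Psi$ equals $2\ell\ell^\top$ wherever it exists, so it misses all three Cauchy noises. Sample correlations miss $L$ instead. When $d=0$, the sums of squares have order $N^2$, whereas the sums of cross-products are $O_P(N^{4/3})$ because $\mathbb E|O_iO_j|^{3/4}<\infty$ for $i\ne j$. Hence all three correlations tend to zero.

The surrogate retains every noise. Since $\mathbb E|\theta_1|=1/2$ for $p=3$,

$$M_h=\ell\ell^\top+\frac3h\left(\frac{aa^\top}{\sqrt{1+d^2}}+e_2e_2^\top+e_3e_3^\top\right).$$

## 7 Conclusion and Future Work

Every linear acyclic model with independent nonconstant noises has a Gaussian twin whose observed covariance is given by one explicit formula. The twin is generically rank-faithful, so tetrad and rank methods need no moment assumption.

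Our guarantee for structure recovery is pointwise. A uniform guarantee would also need lower bounds on the nonzero singular values. We have not optimized the radius or the dependence on $p$, and the positivity argument does not cover nonlinear relations or dependent noises.

## A Proofs

Since $\|p\theta\theta^\top-\mathrm{Id}\|\le p$, there is a measure $\Lambda_{\rho,h}$ on the ball such that

$$\|T_{\rho,h}\,g\|\le\int|g|\,d\Lambda_{\rho,h},\qquad \Lambda_{\rho,h}(\mathbb R^p)=2+p\log(h/\rho). \tag{4}$$

### A.1 Proof of Lemma 1

The operator commutes with rotations, so assume $a=|a|e_1$. By (4) and uniform approximation, assume also that $\psi$ is smooth. The reflections $\theta_j\mapsto-\theta_j$ for $j\ge2$ show that $S_rg$ is diagonal. Hence so is $T_{\rho,h}g$.

Fix $j\ge2$. Put $u(r)=\mathbb E[g(r\theta)\theta_j^2]$ and $m(r)=\mathbb Eg(r\theta)=\operatorname{tr}S_rg$. Because $\partial_jg=0$, the vector field $g(t)t_je_j$ has divergence $g$. The divergence theorem on the ball of radius $r$ gives

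$$r^pu(r)=\int_0^rs^{p-1}m(s)\,ds.$$

Differentiating yields $pu-m=-ru'$. Therefore

$$(T_{\rho,h}g)_{jj}=u(h)-u(\rho)-\int_\rho^hu'(r)\,dr=0.$$

The remaining entry equals the trace. The integrand in $T_{\rho,h}g$ is traceless, so the trace is $m(h)-m(\rho)$. ∎

### A.2 Proof of Theorem 1

Terms with $a_v=0$ contribute nothing. For the others, admissibility makes $\psi_v$ finite and continuous on $[-h|a_v|,h|a_v|]$. By (2) and Lemma 1,

$$T_{\rho,h}\Psi=\sum_{v:\,a_v\ne0}\big(\mathbb E\psi_v(h|a_v|\theta_1)-\mathbb E\psi_v(\rho|a_v|\theta_1)\big)\frac{a_va_v^\top}{|a_v|^2}. \tag{5}$$

Since $\psi_v(0)=0$, letting $\rho\downarrow0$ gives the formula in (3).

Characteristic functions have modulus at most one, so $\psi_v\ge0$. The variable $\theta_1$ has support $[-1,1]$. Thus $w_v(h)=0$ would force the characteristic function of $\epsilon_v$ to have modulus one near zero, which would make $\epsilon_v$ constant. ∎

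### A.3 Proof of Lemma 2

Let $|\mathbf I|=|\mathbf J|$, and suppose $F(B,w)=\det\Sigma(B,w)_{\mathbf I,\mathbf J}$ is a nonzero polynomial. Substituting $w_v=c_v/|a_v(B)|^2$ gives a rational function of $B$. By Fact 1, it suffices to show that this function is not identically zero.

**Step 1: Normalizing a forest.** Choose one outgoing edge of each latent variable, and call the set of chosen edges $\mathcal F$. It is acyclic with out-degrees at most one, so it is a forest even when directions are ignored. Following it from any latent variable leads to an observed one.

For invertible $Q=\operatorname{diag}(q_v)$, we have $\Sigma(QBQ^{-1},Q^2w)=Q\Sigma(B,w)Q$. Start from a point where $F$ and all edge coefficients are nonzero. Set $q_v=1$ on $\mathbf O$, and recursively set $q_u=q_vB_{vu}$ for each edge $u\to v$ in $\mathcal F$. This makes every coefficient on $\mathcal F$ equal to one and keeps $F\ne0$.

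Fix those coefficients at one and call the others $z$. Then $F(z,w)$ is a nonzero polynomial.

**Step 2: Expanding the minor.** Put $U=\mathrm{Id}-B$. Then $\det U=1$ and $\Sigma^{-1}=U^\top\operatorname{diag}(w)^{-1}U$. Jacobi's complementary minor identity and the Cauchy–Binet formula give

$$F=\pm\sum_{|\mathbf R|=|\mathbf V|-|\mathbf I|}\Big(\prod_{v\notin\mathbf R}w_v\Big)\det U_{\mathbf R,\mathbf V\setminus\mathbf I}\,\det U_{\mathbf R,\mathbf V\setminus\mathbf J}.$$

Form the bipartite graph on the rows and columns of $U$, with one edge per nonzero entry. Expanding both determinants produces terms indexed by pairs of matchings $\mu:\mathbf V\setminus\mathbf I\to\mathbf R$ and $\nu:\mathbf V\setminus\mathbf J\to\mathbf R$. Up to the global sign, each term is $\operatorname{sgn}(\nu^{-1}\mu)$ times the matched entries times a monomial in $w$. Signs of bijections refer to a fixed order on $\mathbf V$.

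**Step 3: Terms with the same $z$-monomial have the same sign.** Let $\Delta$ be the symmetric difference of $\mu$ and $\nu$. Its odd-degree vertices are exactly the columns in $\mathbf I\triangle\mathbf J$. An edge carrying a variable of $z$ lies in $\Delta$ exactly when that variable has exponent one.

The other edges come from the diagonal and from $\mathcal F$. They form a forest, since contracting the diagonal edges leaves $\mathcal F$. For two terms with the same $z$-monomial, the sets $\Delta$ therefore differ by a subgraph of a forest in which all degrees are even. Such a subgraph is empty, so the monomial determines $\Delta$.

In turn, $\Delta$ determines the sign. Entries common to both matchings are squared, and each off-diagonal entry in $\Delta$ contributes a minus sign. The bijection $\nu^{-1}\mu$ acts as follows:

- It fixes every column in its domain that $\Delta$ does not touch.
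- On a path of $\Delta$, it shifts the columns one step, from the end in $\mathbf J\setminus\mathbf I$ toward the end in $\mathbf I\setminus\mathbf J$.
- On a cycle of $\Delta$, it shifts the columns in one of two directions, and both choices have the same sign.

**Step 4: Substituting the weights.** By Step 3,

$$F(z,w)=\sum_\alpha\pm z^\alpha F_\alpha(w),$$

where the sum is nonempty and each $F_\alpha$ is a nonzero polynomial with nonnegative coefficients. At $z=0$, every $a_v$ is a standard basis vector. The substituted weights $w(z)$ are therefore analytic near zero, with $w(0)=c$.

Choose $\alpha$ of least total degree in the sum. The Taylor coefficient of $z^\alpha$ in $F(z,w(z))$ is $\pm F_\alpha(c)\ne0$. ∎

### A.4 Proof of Theorem 2

Let $R_v\in(0,\infty]$ be the first positive zero of the characteristic function $\varphi_{\xi_v}$. For $0<r<R_v$, put

$$\Gamma_v(r)=-\mathbb E\log|\varphi_{\xi_v}(r\theta_1)|^2.$$

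As in A.2, this function is continuous and positive, and it tends to zero as $r\downarrow0$.

Fix $h$, and work on the open set of full measure where every $a_v(B)\ne0$. The change of variables

$$(B,\sigma)\mapsto(B,r),\qquad r_v=h\sigma_v|a_v(B)|,$$

is a diffeomorphism. Admissibility means that $r_v<R_v$ for all $v$. In the new variables,

$$w_v(h)=\frac{p\,\Gamma_v(r_v)/h^2}{|a_v(B)|^2}.$$

For each fixed admissible $r$, Lemma 2 shows that rank-faithfulness fails only for a null set of $B$. The failure set is measurable by continuity. Fubini's theorem makes it null in $(B,r)$, and hence in $(B,\sigma)$. Finally, take the union over the countably many dyadic $h$. ∎

### A.5 Proof of Theorem 3

Again assume every $a_v\ne0$. By Theorem 1, the integral has the stated form, with

$$\bar w_v=\frac p{|a_v|^2}\int_{\rho\sigma_v|a_v|}^{h\sigma_v|a_v|}\Gamma_v(s)\frac{ds}s>0.$$

This is continuously differentiable in $(B,\sigma)$ and involves no scale other than $\sigma_v$. Moreover,

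$$\sigma_v\frac{\partial\bar w_v}{\partial\sigma_v}=\frac p{|a_v|^2}\big(\Gamma_v(h\sigma_v|a_v|)-\Gamma_v(\rho\sigma_v|a_v|)\big).$$

Let $\Omega_{\rho,h}$ be the open set on which $h$ is admissible and all these derivatives are positive. There, $(B,\sigma)\mapsto(B,\bar w)$ is a local diffeomorphism, so the preimage of $\mathcal N$ is null. Discard these preimages for all dyadic $\rho<h$. If $h$ is admissible at a remaining point, that point lies in $\Omega_{\rho,h}$ for all small $\rho$, because $\Gamma_v(0+)=0$. ∎

### A.6 Proof of Theorem 4

Part 1 follows from (5). For the other parts, write $\delta=\hat\varphi-\varphi$, $T=T_{h/N,h}$ and $\Lambda=\Lambda_{h/N,h}$. At every $t$, we have $\mathbb E|\delta(t)|^2\le1/N$.

**Part 2.** The function $\zeta\mapsto-\log\max\{|\zeta|^2,1/8\}$ is bounded on the complex unit disc and smooth near $\{|\zeta|\ge1/2\}$. Hence, with an absolute implied constant,

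$$\hat\Psi-\Psi=-2\operatorname{Re}(\delta/\varphi)+O(|\delta|^2).$$

By (4), the remainder contributes $O_P(\log N/N)$. Thus

$$\hat M-M^{(N)}=\frac1N\sum_j\big(K_N(\mathbf O^{(j)})-\mathbb EK_N(\mathbf O)\big)+o_P(N^{-1/2}),$$

where $K_N(x)=-2ph^{-2}\operatorname{Re}T[e^{it\cdot x}/\varphi(t)]$.

We next bound $K_N$ uniformly. We use the Wiener–Lévy theorem (Reiter and Stegeman, 2000): if the Fourier transform of an integrable function has no zero on a compact set, its reciprocal agrees there with the Fourier transform of another integrable function.

Apply this to the law of $\mathbf O$ convolved with a Schwartz function whose transform is one on the ball. It gives $\kappa\in L^1(\mathbb R^p)$ with $1/\varphi(t)=\int e^{it\cdot y}\kappa(y)\,dy$ on the ball. By Fubini's theorem,

$$T[e^{it\cdot x}/\varphi(t)]=\int T[e^{it\cdot(x+y)}]\,\kappa(y)\,dy.$$

By Lemma 1, $T[e^{it\cdot u}]$ has norm at most two for every $u$ and converges as $N\to\infty$. (It is zero when $u=0$.) Dominated convergence shows that the $K_N$ are uniformly bounded and converge pointwise to some $K$. The variances of the entries of $(K_N-K)(\mathbf O)$ therefore tend to zero. The central limit theorem for the bounded matrix $K(\mathbf O)$ proves the claim.

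**Part 3.** The clipped logarithm is $6$-Lipschitz. By (4),

$$\|\hat M-M^{(N)}\|\le6ph^{-2}(2+p\log N)\,Y,$$

where $Y$ is the average of $|\delta|$ under the normalized measure $\Lambda$. For uncorrupted data, $\mathbb EY\le N^{-1/2}$. Changing one observation changes $Y$ by at most $2/N$. McDiarmid's inequality gives $Y\le(1+\sqrt{2\log(1/\gamma)})/\sqrt N$ with probability at least $1-\gamma$. Corruption adds at most $2\eta$. ∎

### A.7 Proof of Corollary 1

Put $b(h)=\mathbb E\min\{2,h^2|\mathbf O|^2/2\}$. Then $b(h)\to0$ as $h\downarrow0$, and $\operatorname{Re}\varphi\ge1-b(h)$ on the ball of radius $h$. Choose a dyadic $h_0\le1$ with $b(h_0)<1/4$.

By the law of large numbers, with probability tending to one the selected radius belongs to the finite set of dyadic $h\in[h_0,1]$ with $b(h)\le1/2$. It suffices to treat each such radius as fixed.

Let $k=\operatorname{sep}(\mathbf I,\mathbf J)$. The matrix $M^{(N)}_{\mathbf I,\mathbf J}$ has rank at most $k$. By Theorem 2, it converges to a matrix of rank exactly $k$. By Theorem 4, the first $k$ singular values of $\hat M_{\mathbf I,\mathbf J}$ therefore have positive limits in probability, and the others are $O_P(N^{-1/2})$. ∎

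### A.8 Proof of Proposition 1

Suppose $\mu$ exists. Since $\Psi(0)=0$, we may remove any atom at the origin. By Fubini's theorem, $|\mu|(a^\perp)=0$ for almost every unit vector $a$. Fix such an $a$, and let $\mathcal C_a$ be the closed convex cone of nonnegative multiples of $aa^\top$.

Take $0<q<1/2$, $y>0$ and $k(s)=e^{-\tau s^2}$ with $\tau\ge0$. Then $1-q+qk(s)\cos(ys)$ is the characteristic function of a nonconstant variable and has no zeros. Average the corresponding $\int\Psi\,d\mu$ over $y\in(0,Y)$ and let $Y\to\infty$. Bounded convergence gives

$$\int H(k(a\cdot t))\,d\mu(t)\in\mathcal C_a,\qquad H(k)=-\frac1\pi\int_0^{2\pi}\log(1-q+qk\cos x)\,dx.$$

Taking $\tau=0$ and using $H(1)>0$ shows that the total mass of $\mu$ lies in $\mathcal C_a$. This holds for two nonparallel choices of $a$, so the total mass is zero.

Uniformly for $k\in[0,1]$,

$$H(k)=-2\log(1-q)+\frac{q^2k^2}{2(1-q)^2}+O(q^4).$$

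Constants integrate to zero. Dividing by $q^2$ and letting $q\downarrow0$ thus gives $\int(e^{-2\tau(a\cdot t)^2}-1)\,d\mu\in\mathcal C_a$. Dividing by $2\tau$ and letting $\tau\downarrow0$ gives $-\int(a\cdot t)^2d\mu\in\mathcal C_a$.

Standard Gaussian noise has $\Psi(t)=(a\cdot t)^2$, so $\int(a\cdot t)^2d\mu$ must be a positive multiple of $aa^\top$. This is a contradiction. ∎

### A.9 Proof of Lemma 3

Exchanging $O_1$ and $O_2$ only multiplies $\partial_2-\lambda\partial_1$ by a nonzero constant. We may therefore assume $B_{O_1O_2}=0$. Put $d=B_{O_2O_1}$, which is zero for a pure pair. Let $\psi_*$ be minus the log squared modulus of the characteristic function of $L$ itself. On $D$,

$$\Psi(t)=\psi_*(\lambda_1t_1+\lambda_2t_2)+\psi_{O_1}(t_1+dt_2)+\psi_{O_2}(t_2).$$

The operator $\partial_2-\lambda\partial_1$ annihilates the first term. As distributions,

$$g_{11}=(d-\lambda)\psi_{O_1}'''(t_1+dt_2),\qquad g_{12}=d\,g_{11},\qquad g_{22}=d^2g_{11}+\psi_{O_2}'''(t_2).$$

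This proves the identity. Also $d\ne\lambda$, because $\lambda_1(\lambda-d)$ is the direct effect of $L$ on $O_2$. If either noise is Gaussian, the third derivative of its $\psi$ vanishes, so $g_{11}$ and $g_{22}$ are dependent.

For the converse, first note that $\psi_v''''=0$ near zero forces $\epsilon_v$ to be Gaussian. Indeed, $\psi_v$ is even and vanishes at zero, so it equals $cs^2$ near zero. The difference of two independent copies of $\epsilon_v$ then has Gaussian moments and is Gaussian. By Cramér's decomposition theorem, so is $\epsilon_v$.

Now let both noises be non-Gaussian, and suppose

$$\alpha\psi_{O_1}'''(t_1+dt_2)+\beta\psi_{O_2}'''(t_2)=0.$$

Applying $\partial_1$ gives $\alpha=0$. Applying $\partial_2$ then gives $\beta=0$. Hence $g_{11}$ and $g_{22}$ are linearly independent. ∎

### A.10 Proof of Theorem 5

As in A.7, treat the radius as fixed. Generically, the twin is rank-faithful, and all edge coefficients and all total effects on descendants are nonzero. The algorithm has finitely many possible decisions, so it suffices to show that each is correct with probability tending to one.

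**Steps 1 and 2.** Corollary 1 and Fact 2(1), applied to the twin, justify step 1.

By Assumption 1, each pair is joined by a trek to an observed child of a neighboring latent variable. Theorem 2 therefore supplies a nonzero denominator for $\lambda$. The ratio formula is exact for $M^{(N)}$, so $\hat\lambda-\lambda=O_P(N^{-1/2})$.

The bound $|\hat\Psi-\Psi|\le6|\delta|$ gives $\|\hat\Psi-\Psi\|_{L^2(D)}=O_P(N^{-1/2})$. Third derivatives map $L^2(D)$ boundedly into $H^{-3}(D)$. The $g_{ij}$ and their Gram matrices are thus estimated at the same rate. By Lemma 3, step 3 is selected exactly when Assumption 3 holds.

**Step 3.** The Gram matrices are invertible, so the regression coefficients have error $O_P(N^{-1/2})$. Lemma 3 shows that edges inside isolated pairs are detected and oriented correctly. The other pairs are pure, since a member of a pseudo-pure pair cannot belong to a second pair.

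After subtraction with the true coefficients, each member of a pair is a nonzero multiple of its latent parent plus its own noise. For disjoint pairs with parents $L,L'$, the tested matrix is then the twin covariance of $(L,L')$, with rows and columns rescaled. It has rank one if $L=L'$ and rank two otherwise. The same form holds with weights $w^{(N)}$, and the estimation error is $O_P(N^{-1/2})$. The argument of A.7 shows that the grouping is correct.

**Step 4.** This step is reached only if Assumption 3 fails. Then Assumption 2 holds, and Corollary 1 and Fact 2(2) justify it.

**Steps 5 and 6.** In either case,

$$X_L=\alpha_LL+e_L,\qquad X'_L=\beta_LL+e'_L,\qquad \alpha_L\beta_L\ne0.$$

All the errors $e_L,e'_L$ involve pairwise disjoint sets of noises, belonging to variables set aside. No such variable is a parent of a core variable. Hence the core is closed under taking parents and is independent of these errors.

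Apply the formulas of step 5 to $M^{(N)}$, transformed with the true coefficients if step 3 was used. Choosing $L'$ adjacent to $L$ shows that the largest denominator has a nonzero limit. The diagonal formula returns

$$\alpha_L\beta_L\,\Sigma_{LL}\cdot\alpha_L/\beta_L=\alpha_L^2\,\Sigma_{LL},\qquad \Sigma=\Sigma(B,w^{(N)}).$$

The resulting matrix is thus the core block of $\Sigma(B,w^{(N)})$, with each $L$ rescaled by $\alpha_L$. The matrix $\hat C$ differs from it by $O_P(N^{-1/2})$.

Theorem 2 covers submatrices with latent indices. As in A.7, every test in step 6 therefore agrees with d-separation in the core. Given these answers, the PC algorithm returns the skeleton and v-structures of the core (Spirtes et al., 2000).

Finally, each restored variable has either one parent or two adjacent parents, and has no child in the core. It belongs to no v-structure, so the output has the skeleton and v-structures of $\mathcal G$. ∎
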